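# Convex finite element domains in three dimensions and error estimates for a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for elliptic control problems on a convex domain of class $C^{1,1}$ are often proved for shape-regular, quasi-uniform triangulations whose union is convex and whose boundary nodes lie on the boundary of the domain. We show that in three dimensions such families need not exist: the smooth, strictly convex domain $(x^2+y^4)^2+z^2<1$ has none. We then let the nodes leave the boundary. Every bounded convex $C^{1,1}$ domain in $\mathbb R^3$ is within Hausdorff distance $O(h^{7/5}|\log h|^{12/5})$ of convex polytopes with shape-regular, quasi-uniform triangulations of size $h$. The exponent $7/5$ cannot be improved in this class of domains. On these triangulations, piecewise constant discrete optimal controls that converge to a solution satisfying a second order sufficient condition do so with order $h$ in $L^2$.

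**Keywords:** Convex polytope, shape-regular triangulation, domain approximation, finite element method, distributed control, error estimates.

**AMS subject classification:** 65N50, 65N30, 52A27, 49M25

## 1 Introduction

We study the triangulations used to discretize the control problem

$$(P)\qquad \inf\ J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\quad \alpha\le u\le\beta,$$

where $\Omega$ is a bounded convex domain with boundary $\Gamma$ of class $C^{1,1}$. Let $\Omega_h$ be the domain covered by a triangulation $\mathcal T_h$, and let $\Gamma_h$ be its boundary. Arada, Casas and Tröltzsch [2] derive their error estimates, in dimensions two and three, under two hypotheses.

(i) The family $(\mathcal T_h)$ is shape regular and quasi-uniform.

(ii) $\Omega_h$ is convex, and the nodes on $\Gamma_h$ belong to $\Gamma$.

This setting was adopted in later work, for instance in [7]. In the plane it is harmless, because a polygon inscribed in a convex curve is convex. In space, convexity decides which boundary nodes are joined by edges, and the resulting triangles may be badly shaped.

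The first part of the paper shows that (i) and (ii) can be incompatible. They can be satisfied if $\Omega$ is uniformly convex (Proposition 1). They cannot be satisfied, as $h\to0$, on an explicit strictly convex domain with algebraic boundary (Theorem 1). On that domain, results that assume (i) and (ii) are void.

In the second and main part, the nodes are free to leave $\Gamma$. Under (i) and (ii), the distance between $\Omega_h$ and $\Omega$ is $O(h^2)$, and one might expect to keep this order together with convexity. This is impossible. The optimal order for convex $C^{1,1}$ domains in $\mathbb R^3$ is $h^{7/5}$, up to logarithmic factors (Theorems 2 and 3). For most such domains, in the sense of Baire, no higher order is attained (Corollary 1).

The last part returns to $(P)$. Since $7/5>1$, the first order $L^2$ estimate of [2] can be proved on convex meshes that exist for every bounded convex $C^{1,1}$ domain (Theorem 4). Pointwise estimates of order higher than $7/5$ can fail on convex meshes inside $\Omega$ (Remark 2).

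The closest earlier result that we know is due to Choné and Le Meur [11]. They showed that convex piecewise linear functions on certain fixed mesh families cannot approximate all convex functions. Aguilera and Morin [1] and Wachsmuth [18] avoid this difficulty by weakening the constraint or raising the degree. It also arises in the optimization of convex shapes [4]. Without conditions on the shape of the facets, Dudley's theorem [13] gives the error $O(h^2)$ with $O(h^{-2})$ facets. In contrast to [11], our lower bounds hold for meshes freely adapted to the domain.

Several tools are borrowed. The propagation of large angles is familiar from planar meshing [5]. We smooth a convex body by a logarithmic Laplace transform [6] and sample it with respect to the resulting ellipses, in the spirit of [3]. General position is obtained as in sliver removal [10]. We also use a size function as in [16], cone graphs as in [12], and Maxwell's correspondence between polyhedra and stressed frameworks.

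We do not characterize the domains for which (i) and (ii) can hold, and we do not determine the optimal power of the logarithm. None of our negative results concerns nonconvex $\Omega_h$.

## 2 General assumptions and notation

In what follows, $\Omega\subset\mathbb R^3$ is bounded, convex and of class $C^{1,1}$, and $B$ is the closed unit ball. By the interior ball condition,

$$\overline\Omega=K+rB \tag{2.1}$$

for some convex body $K$ and some $r>0$. Conversely, every such sum is of class $C^{1,1}$. The support function of $K$ is $H_K(u)=\max_{x\in K}u\cdot x$, and the Hausdorff distance is $d_H(K,K')=\max_{S^2}|H_K-H_{K'}|$. We refer to [17] for these notions. The letters $c,C$ denote positive constants independent of $h$.

A triangulation is *regular of size $h$* if every element has diameter at most $Ch$ and contains a ball of radius $ch$. This is hypothesis (i), with mesh size comparable to $h$. Hypotheses (i) and (ii) imply

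$$d_H(\Omega_h,\Omega)\le Ch^2. \tag{2.2}$$

Indeed, $\Gamma_h$ lies within $Ch^2$ of $\Gamma$. The remaining part of $\Omega$ is connected and meets $\Omega_h$, so it is contained in $\Omega_h$.

A convex polytope is *of type $(\theta,h)$* if all its edges have length at least $h$ and all angles of its facets are at least $\theta$. A convex polytope with a regular triangulation of size $h$ is of type $(\theta,ch)$, with $\theta>0$ independent of $h$.

The support function of a polytope is piecewise linear. Its creases form a graph of great circle arcs on $S^2$, with the following standard properties.

- The vertices of the graph are the facet normals.
- The arcs correspond to the edges of the polytope. The jump of the gradient across an arc is the edge vector.
- If two consecutive arcs at a vertex enclose the angle $\vartheta$, the corresponding facet angle is $\pi-\vartheta$.

Conversely, a continuous, positively homogeneous, piecewise linear function that is convex across each crease is the support function of a polytope.

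A *chart* is the central projection of a part of $S^2$ onto a tangent plane. It maps great circles to lines. A homogeneous function is read in a chart by restricting it to that plane.

## 3 Triangulation of convex polytopes

**Lemma 1.** *Let $P$ be a convex polytope with $r_0B\subset P\subset r_1B$, and let $h$ be small.*

*(a) Every regular triangulation of $\partial P$ of size $h$ extends to a regular triangulation of $P$ of size $h$ without new boundary nodes.*

*(b) If $P$ is of type $(\theta,h)$, then $\partial P$ has a regular triangulation of size $h$.*

*The constants depend only on $r_0$, $r_1$ and on the given constants or $\theta$.*

*Proof.* (a) The surfaces $\partial P$, $(1-h)\partial P$ and $(1-2h)\partial P$ bound two layers of prisms. Split each prism into three tetrahedra according to a numbering of the nodes. These tetrahedra are regular.

Move each node of the middle surface to a nearest point of $(h/N)\mathbb Z^3$. The displacement, extended piecewise linearly and by zero, has Lipschitz constant at most $C/N$. For a large fixed $N$, it therefore defines a homeomorphism of $P$, and the outer layer stays regular.

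Consider all planes spanned by three lattice points at mutual distance at most $Ch$. They form a periodic, locally finite arrangement which, after scaling, does not depend on $h$. Its barycentric subdivision is thus regular of size $h$. Each face of the moved surface is a union of simplices of this subdivision, and we use the subdivision inside that surface. Each tetrahedron of the outer layer is the join of a face on $\partial P$ and a face on the moved surface. Subdividing the second factor completes the triangulation.

(b) We may assume $\theta\le\pi/2$. In each facet, take the inner parallel polygons at distances $\kappa h$ and $2\kappa h$, where $\kappa=\frac18\tan(\theta/2)$. Each side is shortened by at most $h/2$, so no side disappears. Divide a side of length $l$ and its two copies into $\lceil l/h\rceil$ equal parts. This gives two layers of trapezoids, which we split into regular triangles. The planar version of (a) fills the interior. Adjacent facets induce the same subdivision on their common edge. □

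**Proposition 1.** *Suppose that, for some $r_2>0$, every point of $\Gamma$ lies on a sphere of radius $r_2$ enclosing $\Omega$. Then there is a family satisfying (i) and (ii).*

*Proof.* Let $P$ be the convex hull of a maximal $h$-separated subset of $\Gamma$. Take a facet with normal $n$, and let $z\in\Gamma$ have the same normal. Some node is within distance $h$ of $z$. By (2.1), the plane of the facet is within $Ch^2$ of $z$. The enclosing sphere at $z$ then shows that the facet lies within $Ch$ of $z$.

At a vertex $x$ of the facet, the normal of $\Gamma$ differs from $n$ by at most $Ch$. Hence the plane of the facet cuts the enclosing ball at $x$ in a disc of radius at most $Ch$, with $x$ on its boundary. The other vertices lie in this disc at distance at least $h$ from $x$. So every triangle formed by vertices of the facet has sides in $[h,Ch]$ and angles at most $\pi-c$. Triangulate the facets by diagonals and apply Lemma 1(a). □

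## 4 Nonexistence of inscribed convex triangulations

Set $F(x,y)=(x^2+y^4)^2$ and

$$\Omega_0=\{(x,y,z)\mid F(x,y)+z^2<1\}.$$

This domain is strictly convex, and its boundary is analytic. Near the lowest point, the boundary is the graph of $g=-\sqrt{1-F}$. We have

$$F_{xx}=12x^2+4y^4,\qquad F_{xy}=16xy^3,\qquad F_{yy}=24x^2y^2+56y^6,$$

and $|\nabla F|^2=o(F_{xx})$ at the origin. Therefore

$$D^2g/g_{xx}\to\operatorname{diag}(1,0)\qquad\text{as }(x,y)\to0,\ (x,y)\ne0. \tag{4.1}$$

Suppose that (i) and (ii) hold for a sequence of mesh sizes tending to zero. By (2.2), the lower part of $\Gamma_h$ is, over a fixed disc about the origin, the graph of a convex function $\psi$. This function interpolates $g$ on a regular planar triangulation, and $|\nabla\psi-\nabla g|\le Ch$. Let $\theta>0$ be a lower bound for the angles of the planar triangles.

**Lemma 2.** *There is $t_0>0$ with the following property. If $Z\subset\{0<|(x,y)|\le t_0\}$ is compact and $h$ is small enough, depending on $Z$, then every triangle meeting $Z$ has a side that makes an angle less than $\theta/4$ with the $y$-axis.*

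*Proof.* Otherwise there are points $\xi_k\to0$, $\xi_k\neq0$, lying in triangles without such a side. By (4.1), we may choose the mesh sizes $h_k$ so small that $D^2g/g_{xx}(\xi_k)\to\operatorname{diag}(1,0)$ uniformly on the discs of radius $kh_k$ about $\xi_k$.

Subtract the tangent plane of $g$ at $\xi_k$, use $(\xi-\xi_k)/h_k$ as the new variable, and divide by $h_k^2g_{xx}(\xi_k)$. The rescaled functions $g$ tend locally uniformly to $x^2/2$. The rescaled interpolation errors are bounded by a constant $C$ on discs that exhaust the plane.

Along a subsequence, the triangles tend to a nondegenerate triangle, and the affine pieces of $\psi$ on them tend to an affine function $\ell$. Convexity gives $\ell\le x^2/2+C$ on $\mathbb R^2$, so $\ell$ does not depend on $y$. The equation $\ell(x)=x^2/2$ holds at the three vertices but has at most two roots. Hence the limit triangle has a vertical side, which is a contradiction. □

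**Theorem 1.** *On $\Omega_0$, no sequence of triangulations with mesh size tending to zero satisfies (i) and (ii).*

*Proof.* Fix a small $t>0$, put $a=t^{13/6}$, and let

$$Z=\{|x|\le t^2,\ |y|\le2t,\ g_x\ge a^3\}.$$

Here $g_x=2x(x^2+y^4)/\sqrt{1-F}$, and $|g_y|\le Ct^7$ on the rectangle $|x|\le t^2$, $|y|\le 2t$. The constants below do not depend on $t$, and $h$ is small in terms of $t$.

By Lemma 2, each triangle in $Z$ has exactly one nearly vertical side. The other two sides make an angle at least $\theta/2$ with the $y$-axis. One of them, the upper side, has an outer normal $n$ with $n_y\ge c$. The other, the lower side, has $n_y\le-c$.

Call the neighbour across the upper side the *successor*. The common side is the lower side of the successor, so two triangles cannot have the same successor. The midpoint of the upper side is higher than that of the lower side by at least $ch$.

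Write $\nabla\psi=(p,q)$. By convexity, $\nabla\psi$ changes by a nonnegative multiple of $n$ when we pass to the successor. Along a chain of successors, therefore,

$$|p-p_0|\le C(q-q_0). \tag{4.2}$$

Start a chain at each triangle meeting $[a,2a]\times\{0\}$. On this segment $2a^3\le g_x\le17a^3$. As long as the chain stays in $Z$, the right-hand side of (4.2) is at most $Ct^7+Ch$, which is much smaller than $a^3=t^{13/2}$. Hence $a^3\le g_x\le18a^3$ on the next triangle, and so $0<x\le3a<t^2$ there. By induction, the chain stays in $Z$ until it reaches the line $y=t$. It meets that line at a point with

$$0<x\le9a^3/t^4=9t^{5/2}.$$

There are at least $ca/h$ starting triangles. Each chain contains a bounded number of them, and two chains that meet are nested. Thus at least $ca/h$ chains are pairwise disjoint. On the other hand, at most $C(1+t^{5/2}/h)$ triangles meet $[0,9t^{5/2}]\times\{t\}$. Letting $h\to0$ gives $t^{13/6}\le Ct^{5/2}$, which is false for small $t$. □

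## 5 A lower bound for convex approximations

We now drop the requirement that the nodes lie on $\Gamma$. For an integer $n$ and $1\le A\le n$, set

$$a=An^{-7},\qquad b=n^{-10},\qquad \zeta=(\xi,\eta)=(p/a,\,q/b).$$

Let $\zeta_k=(\xi_k,\eta_k)$ run through the $n^3$ points

$$\Big(\frac in+\frac j{n^3},\ \frac j{n^2}\Big),\qquad 0\le i<n,\quad 0\le j<n^2.$$

The numbers $\xi_k$ are distinct multiples of $n^{-3}$ in $[0,1)$. Define

$$\ell_k(\zeta)=\zeta_k\cdot\zeta-\tfrac12|\zeta_k|^2,\qquad G(\zeta)=\max\Big\{3|\eta|-10,\ \max_k\Big(\ell_k(\zeta)+\frac{|\xi-\xi_k|}{4n}\Big)\Big\}.$$

Then

$$G(\zeta_k)=\ell_k(\zeta_k)\qquad\text{for all }k. \tag{5.1}$$

To see this, it suffices to show that $|\zeta_k-\zeta_l|^2\ge|\xi_k-\xi_l|/(2n)$. This is clear if $|\xi_k-\xi_l|\ge1/(2n)$. If the two points have the same index $i$, it follows from $|\eta_k-\eta_l|=n|\xi_k-\xi_l|$. In the remaining case $|\eta_k-\eta_l|>1/2$.

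The function $G$ is a maximum of affine functions $X\xi+Y\eta-Z$. Let $K_{n,A}$ be the convex hull of the corresponding points $(bX/a,\,Y,\,bZ)$. Then $H_{K_{n,A}}(p,q,-1)=bG(\zeta)$, and $K_{n,A}$ is within Hausdorff distance $Cn^{-3}$ of the segment $\{0\}\times[-3,3]\times\{0\}$.

**Lemma 3.** *Let $\theta,r>0$. There are constants $A_0,C_0$ such that the following holds for large $n$ and $A_0\le A\le n$. Let $D$ be a convex body whose support function equals that of $K_{n,A}+rB$ at all $(p,q,-1)$ with $|\xi|\le3$, $|\eta|\le7$. Then every polytope $P$ of type $(\theta,h)$ with $h>C_0An^{-10}$ satisfies*

$$d_H(P,D)\ge n^{-14}/64.$$

*Proof.* Suppose that $\delta=d_H(P,D)<n^{-14}/64$. Put $\chi_P(p,q)=H_P(p,q,-1)$. On the given rectangle,

$$\big|\chi_P-bG-r\sqrt{1+p^2+q^2}\big|\le2\delta. \tag{5.2}$$

*Step 1.* Subtract from $\chi_P$ the function $b\ell_k$ and the tangent plane of $r\sqrt{1+p^2+q^2}$ at $\zeta_k$. By (5.1) and (5.2), the result is at most $2\delta$ at $\zeta_k$. On the boundary of the rectangle

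$$Q_k=\{|\xi-\xi_k|\le1/(4n^3),\ |\eta|\le7\}$$

we have $G-\ell_k\ge1/(16n^4)$, so the result exceeds $2\delta$ there. Being convex and piecewise linear, it attains its minimum at a vertex of the crease graph in the interior of $Q_k$.

*Step 2.* Near the origin of the chart, consecutive creases enclose angles at most $\pi-\theta/2$. So from each vertex there is a crease along which $q$ decreases and $|\Delta p|\le M|\Delta q|$, with $M=\cot(\theta/4)$. Follow such creases from the vertex found in Step 1 down to the line $\eta=-7$. The coordinate $\xi$ changes by at most $14Mb/a$, which is less than $1/(4n^3)$ if $A>56M$. Thus the $n^3$ paths reach this line at distinct points, all with $|\xi|\le2$.

*Step 3.* The edge of $P$ belonging to such a crease has length at least $h$. Its components satisfy $|\Delta y|\le M|\Delta x|$ and $\Delta z=p\Delta x+q\Delta y$, so $|\Delta x|\ge ch$. Hence the slope of $p\mapsto\chi_P(p,-7b)$ jumps by at least $ch$ at each of the $n^3$ points.

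For $\eta=-7$ and $|\xi|\le3$ we have $G=11$. By (5.2), the oscillation of $\chi_P$ on this segment is at most $5ra^2+4\delta\le Ca^2$. By convexity, its slope varies by at most $Ca$ over $|\xi|\le2$. Therefore $n^3h\le Ca$, that is, $h\le CAn^{-10}$. This contradicts the hypothesis if $C_0$ is large. □

**Theorem 2.** *There is a bounded convex domain $\Omega_1\subset\mathbb R^3$ of class $C^{1,1}$ with the following property. For each $\theta>0$ there is $c>0$ such that, for all small $h$, every convex polytope $P$ of type $(\theta,h)$ satisfies*

$$d_H(P,\Omega_1)\ge c\,\big(h/|\log h|\big)^{7/5}. \tag{5.3}$$

*In particular, (5.3) holds with $P=\overline\Omega_h$ for every regular family with convex $\Omega_h$.*

*Proof.* Let $R_j$ be the rotation by $2^{-j}$ about the $y$-axis. Let $K^*$ be the closed convex hull of the sets $R_j(K_{2^j,j}-e_3)$, $j\ge j_0$, and put $\overline\Omega_1=K^*+B$.

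Consider a direction $R_j(p,q,-1)$ with $|p|,|q|\le7j2^{-7j}$. The support function of the $j$-th set is at least $1-C8^{-j}$ there. For $i\ne j$, that of the $i$-th set is at most

$$1-c\,4^{-\min(i,j)}+C8^{-\min(i,j)}.$$

If $j_0$ is large, the $j$-th set therefore determines $H_{K^*}$ in these directions. After a rigid motion, Lemma 3 applies with $n=2^j$ and $A=j$, for all large $j$. Choose the least large $j$ with $C_0j2^{-10j}<h$. Then $2^{-10j}\ge ch/|\log h|$, and (5.3) follows. □

**Corollary 1.** *Equip the set of nonempty compact convex subsets $K$ of $\mathbb R^3$ with the metric $d_H$. For all $K$ outside a meagre set, the interior $\Omega$ of $K+B$ has the following property. No regular family with convex $\Omega_h$, defined for a sequence $h_k\downarrow0$ with $\inf h_{k+1}/h_k>0$, satisfies $d_H(\Omega_h,\Omega)=O(h^\gamma)$ for any $\gamma>7/5$. In particular, no such family satisfies (ii).*

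*Proof.* Let $\mathcal F_m$ consist of those $K$ for which, for every $h\le1/m$, some polytope of type $(1/m,h)$ is within $h^{7/5+1/m}$ of $K+B$. If $K$ violates the assertion, it lies in some $\mathcal F_m$. The closure of $\mathcal F_m$ has the defining property with the bound doubled.

Given $K$, let $z$ be a lowest point of $K$, and set $K_t=\operatorname{conv}(K\cup(z+tK^*))$. Then $K_t\to K$ as $t\to0$. Near $-e_3$, the support function of $K_t$ is that of $z+tK^*$. The proof of Theorem 2, with $r=1/t$, shows that $K_t+B$ satisfies (5.3). So $K_t$ is not in the closure of $\mathcal F_m$, and $\mathcal F_m$ is nowhere dense. The last assertion follows from (2.2). □

## 6 Construction of convex approximations

We show that the order $7/5$ is attained, up to a logarithm, for every $\Omega$. We first approximate $\Omega$ within about $\delta$ by a polytope that may have very small facet angles. We remove these angles by inserting transversal creases into its support function, and we count how many new creases can cross an old one.

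Throughout this section, $0$ is an interior point of the body $K$ in (2.1), and $\delta$ is small. Constants are independent of $\delta$.

### 6.1 Smoothing of the support function

**Lemma 4.** *There is a support function $\chi$, smooth outside the origin, such that $\chi-r|\cdot|$ is convex and $|\chi-H_\Omega|\le C\delta|\log\delta|$ on $S^2$. On the unit disc of every chart,*

$$|D^3\chi[v,v,v]|\le2\delta^{-1/2}\big(D^2\chi[v,v]\big)^{3/2}. \tag{6.1}$$

*Proof.* Put $\Lambda(x)=\log\big(|K|^{-1}\int_Ke^{x\cdot y}dy\big)$. Integration over a copy of $K$ shrunk by the factor $1/(2+|x|)$ towards a maximizer of $x\cdot y$ gives

$$H_K(x)-3\log(2+|x|)-C\le\Lambda(x)\le H_K(x).$$

The derivatives $\Lambda''$ and $\Lambda'''$ are the second and third central moments of a log-concave measure on $K$. Writing $\|v\|_x^2=\Lambda''(x)[v,v]$, we have $\|v\|_x\le C|v|$ and, by [6], $|\Lambda'''(x)[v,v,v]|\le2\|v\|_x^3$.

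For large $\Theta$, define $\chi_0$ by $\Lambda(\Theta p/\chi_0(p))=\Theta$. Then $\chi_0$ is a multiple of the gauge of $\{\Lambda\le\Theta\}$, so it is convex and homogeneous. On $S^2$ it differs from $H_K$ by at most $C\Theta^{-1}\log\Theta$.

Set $g(t)=\chi_0(p+tv)$, $x(t)=\Theta(p+tv)/g(t)$, $\nu=\|x'\|_x$ and $\mu=\Lambda'(x)x$. Then $\Theta\le\mu\le2\Theta$. Differentiating $\Lambda(x(t))=\Theta$ and using $(gx)''=0$, we find

$$\mu g''=g\nu^2,\qquad \mu g'''=3g'\nu^2+g\big(3\Lambda''[x',x'']+\Lambda'''[x',x',x']\big).$$

Also $x''=-(g''x+2g'x')/g$, so $\|x''\|_x\le C(\nu^2+|v|\nu)$. Therefore

$$|g'''|\le C\big(|v|\,g''+\Theta^{1/2}(g'')^{3/2}\big).$$

Put $\chi=\chi_0+r|\cdot|$. Then $|v|^2\le CD^2\chi[v,v]$ in a chart, and (6.1) follows if $\Theta$ is a sufficiently small multiple of $1/\delta$. □

For $u\in S^2$, consider the ellipse

$$E(u)=\{v\perp u\mid D^2\chi(u)[v,v]\le\delta\},$$

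with semiaxes $a(u)\ge b(u)$. Inequality (6.1) says that $\chi/\delta$ is self-concordant in each chart. By [15, Theorem 2.1.1], in a chart,

$$(1-t)E(u)\subset E(u')\subset(1-t)^{-1}E(u)\qquad\text{if }u'\in u+tE(u),\ t\le\tfrac12. \tag{6.2}$$

Let $D(u',u)=\chi(u')-\nabla\chi(u)\cdot u'$, which is $\chi$ minus its tangent plane at $u$. By (6.2), it is comparable to $t^2\delta$ on the boundary of $u+tE(u)$ for $t\le1/2$. By convexity, it is at least $c\delta$ outside $u+\frac12E(u)$. Since $\chi$ is Lipschitz and $\chi-r|\cdot|$ is convex,

$$c\delta\le b(u)\le a(u)\le C\sqrt\delta. \tag{6.3}$$

We use only charts centred close to the points under consideration. Such charts distort lengths and angles arbitrarily little, and by homogeneity they define the same ellipses up to a factor close to one. A change of chart is projective. On $u+E(u)$ it therefore differs from its linearization by a vector in $O(a(u))E(u)$. By (6.3), the estimates below can be read in any of these charts.

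### 6.2 A first polytope

**Lemma 5.** *There are absolute constants $c,C,\gamma>0$ with the following property. For small $\varepsilon$ and $\delta$, there is a convex homogeneous function $\psi_0$, linear on the triangles of a triangulation $\mathcal N$ of $S^2$, such that:*

*(a) If $u$ lies in a triangle $\Delta$, then $\Delta\subset u+C\varepsilon E(u)$, and $\Delta$ contains a translate of $c\varepsilon E(u)$. The sides of $\Delta$ have length at least $c\varepsilon a(u)$.*

*(b) $|\psi_0-\chi|\le C\varepsilon^2\delta$ on $S^2$. The linear function that equals $\psi_0$ on a triangle is at most $\psi_0-c\varepsilon^2\delta$ at the third vertex of each adjacent triangle.*

*(c) $\mathcal N$ is obtained from a triangulation $\mathcal N_0$ satisfying (a) by joining an interior point of each triangle to its corners.*

*These properties persist if every vertex $u$ is moved within $u+\gamma\varepsilon E(u)$ while the values of $\psi_0-\chi$ at the vertices are kept.*

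*Proof.* Choose a maximal set $U\subset S^2$ such that $u'\notin u+\varepsilon E(u)$ for distinct $u,u'\in U$. Every set $z+2\varepsilon E(z)$ meets $U$. Fix a large absolute constant $M$, and call the points of $U\cap(u+M\varepsilon E(u))$ the neighbours of $u$. By (6.2), their number is bounded.

Treat the points one after another. Move $u$ within $u+\frac1{10}\varepsilon E(u)$ so that:

- it avoids $\ell+c\varepsilon E(u)$ for each line $\ell$ through two earlier neighbours;
- its coordinate along the major axis differs from those of the earlier neighbours by at least $c\varepsilon a(u)$.

After a linear map taking $\varepsilon E(u)$ to the unit disc, these conditions exclude a bounded number of strips of width $O(c)$. They can thus be met if $c$ is small. In the same way, choose weights $w_u\in[0,\varepsilon^2\delta]$ so that $\chi(u)+w_u$ differs by at least $c\varepsilon^2\delta$ from the value at $u$ of every linear function interpolating $\chi+w$ at three earlier neighbours.

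The polytope $\{x\mid u\cdot x\le\chi(u)+w_u\ \forall u\in U\}$ contains the body with support function $\chi$. Projecting a vertex $x$ onto that body, we can write $x=\nabla\chi(z)+mz$ with $z\in S^2$ and $m\ge0$. The slack of the constraint $u$ at $x$ is

$$D(u,z)+w_u-m\,z\cdot u.$$

Taking $u$ near $z$ gives $m\le C\varepsilon^2\delta$. Hence all constraints with slack at most $\varepsilon^2\delta$ have $u\in z+C\varepsilon E(z)$, with $C$ independent of $M$. These points are neighbours of each other. By our choices, exactly three constraints are active, they span a triangle satisfying (a), and all other slacks are at least $c\varepsilon^2\delta$. So the support function of this polytope satisfies (a) and (b) on a triangulation $\mathcal N_0$.

In each triangle, choose a point with barycentric coordinates at least $1/4$ whose distance from the corners is at least $c\varepsilon a$. Lower the function there by a small fixed multiple of $\varepsilon^2\delta$. This gives $\mathcal N$ and $\psi_0$, with smaller constants.

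Finally, measure positions in units of $\varepsilon E$ and heights above a tangent plane of $\chi$ in units of $\varepsilon^2\delta$. Moving the vertices as stated changes both by $O(\gamma)$. This preserves (a), (b) and (c) if $\gamma$ is small. □

### 6.3 Transversal segments

The absolute constants $\omega$, $R$, $\lambda=1/(10R)$ and $\varepsilon$ are fixed in this order, with $\varepsilon$ much smaller than $\lambda$.

*Directions.* Cover $S^2$ by caps of radius $\varrho$ so that each doubled cap meets a bounded number of the others. In the chart of each cap, choose two orthogonal axes. For each axis, choose two closed convex cones of opening $\omega$, lying within $10^\circ$ of its positive and its negative direction respectively. This gives six families of directions per cap: two axes and four cones.

Proceeding cap by cap, we arrange that lines from different families, of the same cap or of overlapping doubled caps, make an angle at least $\omega$. Each choice has to avoid only a bounded number of directions. Thus we can fix $\omega>0$ first and then $\varrho\ll\omega$.

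*Size function.* Put

$$s(u)=\min_{u'\in S^2}\big(\varepsilon a(u')+\lambda\operatorname{dist}(u,u')\big).$$

This function is $\lambda$-Lipschitz. Distinguishing whether the minimizer lies in $u+\frac12E(u)$, we obtain

$$\tfrac13\min\{\varepsilon a(u),\lambda b(u)\}\le s(u)\le\varepsilon a(u). \tag{6.4}$$

Call $u$ *thin* if $\lambda b(u)\le2\varepsilon a(u)$. In that case $s(u)\ge\lambda b(u)/6$.

*Nodes.* Assign to each vertex $u$ of $\mathcal N$ a cap containing it, and an axis of this cap that makes an angle at least $45^\circ$ with the major axis of $E(u)$. We call the chosen axis *vertical* at $u$. Let $2^{-k}\in(\gamma s(u)/4,\gamma s(u)/2]$. Move $u$ along the major axis onto a vertical line whose distance from the centre of the chart is a multiple of $2^{-k}$. Lemma 5 permits this. At a thin vertex, the angle between the two axes remains at least $44^\circ$, by (6.2).

The moved vertices are our first nodes. By Lemma 5(a), every point $p$ has a vertex within distance $C_1\varepsilon a(p)$, where $C_1\ge1$.

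Suppose that some $p$ has no node within distance $4C_1s(p)$. Then $s(p)<\varepsilon a(p)/4$, and (6.4) gives $\lambda b(p)\le3s(p)<\varepsilon a(p)$. Moving from $p$ along the minor axis, we reach a point $z$ on an edge of $\mathcal N_0$ within distance $C\varepsilon b(p)\le s(p)$. We add $z$ as a node and assign it a cap and a vertical axis by the same rule. It is thin, and its distance from all earlier nodes is at least $s(z)$. After finitely many steps, every point $p$ has a node within distance $4C_1s(p)$.

Join each added node $z$ to the two vertices of $\mathcal N$ opposite the edge containing $z$. We call these arcs *spokes*. Each triangle of $\mathcal N$ has only one side in $\mathcal N_0$, so spokes do not cross.

*Segments.* For a thin node $u$, let $W$ be the union of the upward vertical ray and the upward cone of its axis.Join $u$ to the lowest node in $u+W$ other than $u$. Equal heights are decided by a fixed numbering of the nodes. Do the same downwards. We call the resulting arcs *segments*. By the density of the nodes, their length is at most $Rs(u)$, where $R=C/\omega$.

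**Lemma 6.** *(a) An edge of $\mathcal N$ or a spoke that comes within distance $Rs(u)$ of a thin node $u$ makes an angle at most $4^\circ$ with the major axis of $E(u)$.*

*(b) There is $\theta_0>0$ such that, in the graph formed by the edges, spokes and segments, consecutive arcs at each vertex enclose an angle at most $\pi-\theta_0$.*

*Proof.* (a) Let $u'$ be a point of the arc within distance $Rs(u)$ of $u$, and let $v$ be the vector joining the ends of the arc. By construction, $v\in C\varepsilon E(u')$ and $|v|\ge cs(u)$. Hence $E(u')$ contains a vector in the direction of $v$ of length $cs(u)/\varepsilon$. Also $a(u)\ge s(u)/\varepsilon$.

Suppose that the angle exceeds $4^\circ$. Then the line of the arc meets the major axis of $u+E(u)$ within distance $CRs(u)$ of $u$ and $u'$. The intersection point lies in both $u+CR\varepsilon E(u)$ and $u'+CR\varepsilon E(u')$. By (6.2), $E(u')\subset2E(u)$. So the component of $v$ along the minor axis is at most $C\varepsilon b(u)\le C\varepsilon s(u)/\lambda$. For small $\varepsilon/\lambda$, this contradicts $|v|\ge cs(u)$.

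(b) At a node that is not thin, the triangles of $\mathcal N$ have angles at least $c\varepsilon/\lambda$, by Lemma 5(a). At a thin node, part (a) shows that there are edges close to both directions of the major axis. There is also a segment on each side of this axis, at an angle at least $34^\circ$ to it.

The other vertices of the graph are crossings. By (a), a segment crosses an edge or a spoke at an angle at least $30^\circ$. Segments from different families cross at an angle at least $\omega$, and segments along the same axis are parallel.

It remains to consider two segments $[u,u']$ and $[v,v']$ with directions in the same cone that meet at a point $x$ which is not a node. Suppose that $u'$ does not come after $v'$ in the order used to select endpoints. The vector $u'-v=(u'-x)+(x-v)$ lies in the cone, so $u'=v'$. The two segments are then collinear and do not cross. □

From now on, constants may depend on $\omega$, $\lambda$ and $\varepsilon$.

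### 6.4 The number of crossings

The following estimate determines the exponent.

**Lemma 7.** *For every edge $e$ of $\mathcal N$, we have $\int_e s^{-1}\,dl\le C\delta^{-3/14}$.*

*Proof.* Use the chart centred at the midpoint $u_0$ of $e$, with coordinates $(p,q)$ such that $e$ lies on the $p$-axis. Write $a=a(u_0)$, and let $\tilde\chi\ge0$ be $\chi$ minus its tangent plane at $u_0$. Let $[-l,l]\times\{0\}$ be the chord of $\frac12E(u_0)$ on this axis. By Lemma 5(a), $ca\le l\le a$ and $e\subset[-l/4,l/4]\times\{0\}$. On the chord, $\tilde\chi\le C\delta$.

For a power of two $\sigma$, let $n(\sigma)$ be the largest number of $\sigma$-separated points of $e$ at which $\sigma\le s<2\sigma$. Only $c\delta\le\sigma\le Ca$ can occur. The integral is at most $C\sum_\sigma n(\sigma)$, and

$$n(\sigma)\le Ca/\sigma. \tag{6.5}$$

Let $\sigma\le c_1a$, with $c_1$ small. By the definition of $s$, each of the $n(\sigma)$ points is within $C\sigma$ of a point $u'$ with $a(u')\le C\sigma$. Keeping a fixed fraction of them, we obtain at least $cn(\sigma)$ disjoint ellipses $u'+\frac12E(u')$ inside the rectangle

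$$Q=[-l/2,l/2]\times[-C\sigma,C\sigma].$$

On each of these ellipses, $\chi_{pp}\ge c\delta/\sigma^2$. Moreover, the integral of $(\det D^2\chi)^{1/2}$ over each of them is at least $c\delta$.

Since $\tilde\chi$ is Lipschitz, $0\le\tilde\chi\le C\sigma$ for $|p|\le l$, $|q|\le C\sigma$. By convexity, $|\tilde\chi_p|\le C\sigma/a$ on $Q$, while $|\tilde\chi_q|\le C$. The gradient map is injective, so

$$\int_Q\det D^2\chi\le C\frac\sigma a,\qquad \int_Q\chi_{pp}\le C\frac{\sigma^2}a.$$

The Cauchy–Schwarz inequality now gives

$$c\,n(\sigma)\frac{\delta^{3/2}}\sigma\le\int_Q(\chi_{pp}\det D^2\chi)^{1/2}\le C\frac{\sigma^{3/2}}a,\qquad\text{so}\qquad n(\sigma)\le C\frac{\sigma^{5/2}}{a\delta^{3/2}}. \tag{6.6}$$

The bounds (6.5) and (6.6) are comparable at $\sigma=a^{4/7}\delta^{3/7}$. Summing the two geometric series yields $C(a/\delta)^{3/7}$, and (6.3) completes the proof. □

**Lemma 8.** *Each triangle of $\mathcal N$ is met by at most $N=C\delta^{-3/14}|\log\delta|$ segments.*

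*Proof.* All nodes lie on edges, so it suffices to count the segments meeting an edge $e$. Divide $e$ into at most $C(1+\int_es^{-1}dl)$ intervals, each of length at most the minimum of $s$ on it. A segment meeting such an interval starts within distance $Cs$ of it, at a node where the value of $s$ is comparable.

In this neighbourhood there are boundedly many added nodes. Only boundedly many caps are involved. For each cap and axis, the vertices of $\mathcal N$ assigned to them lie on boundedly many vertical lines, since these lines belong to a grid of spacing $cs$.

Consider the vertices $u_1,u_2,\dots$ on one such line whose upward segments meet $e$, ordered from below. By Lemma 6(a), $e$ makes an angle at least $40^\circ$ with the vertical. The $u_i$ therefore lie at vertical distances $D_1>D_2>\dots\ge0$ below the line containing $e$.

The segment from $u_i$ is within $10^\circ$ of the vertical, so it rises by at least $D_i/2$ before meeting $e$. It ends no higher than $u_{i+1}$, which lies on the vertical ray from $u_i$. Hence $D_{i+1}\le D_i/2$. As the vertices are $c\delta$-separated, there are at most $C|\log\delta|$ of them. Downward segments are treated in the same way, and Lemma 7 gives the result. □

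### 6.5 The final polytope

**Theorem 3.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex domain of class $C^{1,1}$. For all small $h$, there is a convex polyhedral domain $\Omega_h\subset\Omega$ with a regular triangulation of size $h$ such that*

$$d_H(\Omega_h,\Omega)\le Ch^{7/5}|\log h|^{12/5}.$$

*The constant $C$ and the regularity constants do not depend on $h$.*

*Proof.* We first construct, for each segment $S$, a continuous, homogeneous, piecewise linear function $g_S$ that has a crease along $S$. On a triangle of $\mathcal N$, we write $a,b$ for the semiaxes at any of its points. By Lemma 5(a), the triangle has diameter at most $Ca$ and altitudes at least $cb$.

*Step 1.* Let $z$ be an added node on an edge $e$. Its spokes divide the two adjacent triangles into four. Let $f_z$ be linear on these four triangles and zero elsewhere, with its derivative along $e$ jumping by $1$ at $z$. Then $|f_z|\le Ca$ and $|\nabla f_z|\le Ca/b$. The function $f_z$ is convex across each of the two spokes, with gradient jump $1/\sin\vartheta$, where $\vartheta$ is the angle between the spoke and $e$.

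*Step 2.* Refine $\mathcal N$ by the spokes of those endpoints of $S$ that are added nodes. Let $\ell$ be a linear form of norm one that vanishes on $S$. On each triangle whose interior meets $S$, let $f_S$ be $|\ell|$ minus its linear interpolant. Put $f_S=0$ elsewhere.

This function is continuous. Indeed, it vanishes on the sides where $\ell$ does not change sign, and $S$ continues across the other sides. It is convex across $S$, with gradient jump $2$.

Again $|f_S|\le Ca$ and $|\nabla f_S|\le Ca/b$. On an undivided triangle this is immediate. On a triangle having an added endpoint $z\in e$ as a corner, $\ell(z)=0$. The interpolant then has slope at most $1$ along $e$, and its value at the opposite vertex is at most $Ca$, which gives the same bounds. The same observation shows that the gradient jump of $f_S$ across a spoke of $z$ is at most $2/\sin\vartheta$ in modulus.

Set

$$g_S=f_S+3\sum_zf_z,$$

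where the sum runs over the endpoints of $S$ that are added nodes. Then $g_S$ is convex across $S$ and across the spokes of these endpoints, with jumps at least $1$. Its other creases lie on edges of $\mathcal N$. It vanishes outside the triangles met by $S$.

*Step 3.* Define

$$\psi=\psi_0+h\sum_Sg_S.$$

By Lemma 5, a triangle of $\mathcal N$ has area at most $Cab$ and sides at least $ca$, so its altitudes are at most $Cb$. By Lemma 5(b), the gradient jump of $\psi_0$ across each edge is then at least $c\delta/b$. By Lemma 8, the added sum changes this jump by at most $CNha/b$.

Choose $\delta=C_2(h|\log h|)^{7/5}$. By (6.3),

$$Nha\le Ch\,\delta^{2/7}|\log\delta|\le CC_2^{-5/7}\delta.$$

If $C_2$ is large, the jumps across the edges of $\mathcal N$ thus remain at least $c\delta/b\ge c\sqrt\delta\ge h$. Also $|\psi-\psi_0|\le C\delta$ on $S^2$. The jumps across segments and spokes are at least $h$, since every added node is an endpoint of a segment.

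Hence $\psi$ is the support function of a polytope $P$ whose crease graph is the graph of Lemma 6(b). So $P$ is of type $(\theta_0,h)$. By Lemmas 4 and 5, $d_H(P,\Omega)\le C\delta|\log\delta|$. Shrink $P$ by a factor $1-C\delta|\log\delta|$ so that it lies in $\Omega$, and triangulate it by Lemma 1. □

**Remark 1.** Lemma 3 shows that (6.5) and (6.6) can be attained together. With $\delta$ of order $n^{-14}$, its $n^3$ paths correspond to the factor $\delta^{-3/14}$ in Lemma 7.

## 7 Error estimates for the optimal control

We keep the assumptions of [2], and we take the coefficients symmetric.

- The operator $A=-\sum D_i(a_{ij}D_j)$ is uniformly elliptic with Lipschitz coefficients.
- $f(x,\cdot)$ is nondecreasing and of class $C^2$, and $L(x,\cdot,\cdot)$ is of class $C^2$. Both are measurable in $x$, and $D_{uu}L\ge m>0$.
- For bounded $(y,u)$, uniformly in $x$: $f$, its first two derivatives and the Hessian of $L$ are bounded; the second derivatives are Lipschitz in $(y,u)$; and $D_uL$ is Lipschitz in $x$.
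- For bounded $(y,u)$, $L$ and $D_yL$ are dominated by functions in $L^2(\Omega)$ and in $L^p(\Omega)$ with $p>3$, respectively.

Let $\varphi_u$ be the adjoint state, and put $d(u)=\varphi_u+D_uL(\cdot,y_u,u)$, so that $J'(u)v=\int_\Omega d(u)v$. We use three facts from [2, Sections 3 and 4]. The functions $y_u$ and $\varphi_u$ are uniformly Lipschitz for admissible $u$. The map $d$ is Lipschitz in $L^2$ on the admissible set. Every solution $\bar u$ of $(P)$ is Lipschitz, and hence so is $d(\bar u)$.

We assume the second order sufficient condition in the following form, which is implied by that of [2].

**(SSC)** $J''(\bar u)v^2>0$ for each nonzero $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $d(\bar u)\ne0$.

Problem $(P_h)$ uses piecewise constant controls and continuous piecewise linear states on $\Omega_h$. The states vanish on $\Gamma_h$, and the cost is integrated over $\Omega_h$.

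**Theorem 4.** *Let $(\mathcal T_h)$ be the family of Theorem 3. Let $\bar u$ be a solution of $(P)$ satisfying (SSC), and let $\bar u_h$ be solutions of $(P_h)$ with $\|\bar u_h-\bar u\|_{L^2(\Omega_h)}\to0$. Then, for small $h$,*

$$\|\bar u_h-\bar u\|_{L^2(\Omega_h)}\le Ch.$$

*Proof.* The argument is standard once the meshes are available; compare [9].

*Step 1.* For admissible $u$, let $y^h,\varphi^h$ be the exact state and adjoint state on $\Omega_h$. Put $\delta_h=d_H(\Omega_h,\Omega)=o(h)$. The functions $y_u$ and $\varphi_u$ are $O(\delta_h)$ on $\Gamma_h$. By the maximum principle, they differ from $y^h$ and $\varphi^h$ by $O(\delta_h)$ on $\Omega_h$.

Since $\Omega_h$ is convex, the $H^2$ estimate holds on it with a constant independent of $h$ [14, Chapter 3]. The usual finite element estimates for semilinear equations [8] then show that the discrete state and adjoint state are uniformly bounded and within $Ch^2$ of $y^h,\varphi^h$ in $L^2$. The discrete counterpart $d_h$ of $d$ therefore satisfies

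$$\|d_h(u)-d(u)\|_{L^2(\Omega_h)}\le C(h^2+\delta_h)\le Ch. \tag{7.1}$$

*Step 2.* We claim that, for admissible $u$ close to $\bar u$ in $L^2$,

$$J'(u)(u-\bar u)\ge c\|u-\bar u\|_2^2. \tag{7.2}$$

Otherwise there are admissible $u_k\to\bar u$ such that, with $t_k=\|u_k-\bar u\|_2$ and $v_k=(u_k-\bar u)/t_k\rightharpoonup v$,

$$\limsup_k\big(t_k^{-1}J'(\bar u)v_k+J''(\hat u_k)v_k^2\big)\le0,$$

where $\hat u_k$ lies between $\bar u$ and $u_k$. The first term is nonnegative and the second is bounded. Hence $J'(\bar u)v=0$, and $v$ satisfies the pointwise conditions in (SSC).

By compactness of the linearized solution operator, all terms of $J''(\hat u_k)v_k^2$ converge except possibly $\int D_{uu}L\,v_k^2$. This term is weakly lower semicontinuous. So $J''(\bar u)v^2\le0$, which forces $v=0$. But then $\liminf J''(\hat u_k)v_k^2\ge m$, a contradiction.

*Step 3.* Let $u_h$ be the elementwise mean of $\bar u$. Extend $u_h$ and $\bar u_h$ by $\bar u$ outside $\Omega_h$, and set $e=\bar u_h-\bar u$. Since $\bar u$ and $d(\bar u)$ are Lipschitz and $u_h-\bar u$ has mean zero on each element,

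$$\|u_h-\bar u\|_2\le Ch,\qquad |J'(\bar u)(u_h-\bar u)|\le Ch^2.$$

Discrete optimality gives $\int_{\Omega_h}d_h(\bar u_h)(\bar u_h-u_h)\le0$. With (7.1) and (7.2), we conclude that

$$c\|e\|_2^2\le J'(\bar u_h)(\bar u_h-u_h)+J'(\bar u_h)(u_h-\bar u)\le Ch\|e\|_2+Ch^2.$$

The assertion follows. □

**Remark 2.** Theorem 2 also limits the pointwise accuracy of convex meshes. Let $-\Delta y=1$ in $\Omega_1$ with $y=0$ on the boundary, and take any regular family with convex $\Omega_h\subset\Omega_1$. Some point outside $\Omega_h$ is at distance $\frac12d_H(\Omega_h,\Omega_1)$ from $\partial\Omega_1$. By Hopf's lemma, every function $y_h$ that vanishes outside $\Omega_h$ satisfies

$$\|y-y_h\|_{L^\infty(\Omega_1)}\ge c\,(h/|\log h|)^{7/5}$$

for small $h$, whatever the polynomial degree of the method.
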